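\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\newsec}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Ln}{\mathrm{Ln}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\divv}{\mathrm{div}}
\newcommand{\im}{\mathrm{im}\,}
\newcommand{\trs}{\mathsf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}{Remark}

\title{Global Stability of Compartmental Complex-Balanced\\ Reaction Networks under Strictly Passive Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complex-balanced mass action networks distributed over finitely many connected compartments. We require of the transport only that it conserve every species and dissipate the Gibbs free energy at no less than a fixed fraction of the Fickian rate. It may couple the species and push them against their gradients. With no persistency hypothesis, we show that every global nonnegative trajectory in which all species are initially present converges exponentially to the spatially uniform positive equilibrium. If the transport can also draw on a finite reserve of energy, the mean concentrations still converge. The same mass and energy balances give the same conclusions on continuous domains of dimension $n\le2$, and uniformly over their well-centered triangulations, provided that the concentrations are uniformly bounded or the reactions have order at most $1+2/n$. Examples show that, for nonlinear networks on continuous domains, the two balances do not suffice outside this range. A further example shows that a mobility which is merely positive definite can cause extinction in two compartments.
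\end{abstract}

\section{Introduction}

Compartmental models describe a reacting mixture as a finite collection of well-stirred cells that exchange matter. They are used for tissues and for networks of reactors, and they arise whenever a reaction-diffusion equation is discretized in space. A basic question is whether every solution settles at a spatially uniform chemical equilibrium, or whether the exchange can sustain a pattern or extinguish a species.

Compartmental and distributed models share the form
\begin{equation}\label{eq:model}
\frac{\partial x}{\partial t}=f(x)+u,
\end{equation}
where $x=(x_1,\dots,x_m)^\trs$ collects the local concentrations, $f$ is the reaction vector field, and $u$ is the net inflow due to transport. Seslija, van der Schaft and Scherpen \cite{SSS} derive a compartmental model of this type from a port-Hamiltonian formulation. Their network is detailed-balanced, and $u$ is a diagonal diffusion whose coefficients are bounded below. Their main theorem asserts convergence to a uniform equilibrium under a persistency conjecture, namely that no concentration approaches zero. The free energy does not decide this point by itself, since its dissipation also vanishes at equilibria on the boundary of the orthant.

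For well-mixed systems this obstacle has recently been removed. The preprint \cite{OpenAI} proves boundedness and persistence for weakly reversible mass action systems with constant rates; see \cite{Lv} for the resulting convergence under detailed balance. Craciun's approach \cite{Craciun} treats bounded trajectories whose rates vary between positive constants. When each species moves down its own gradient, a hop between compartments is a reversible first-order reaction. These results therefore apply to the model of \cite{SSS} with constant, respectively bounded, diagonal coefficients, and we claim no novelty for those cases.

Thermodynamics, however, constrains only the total power absorbed by the transport. Cross-diffusion, an anisotropic discretization, or a controller may use the gradient of one species to separate two others, and so stop them from reacting. Such a coupling is in general not a system of reversible reactions. The convergence theorems for reaction-cross-diffusion systems in \cite{HMPW,DJT,DT} concern particular diffusion laws. For large data they either assume uniform positivity or exclude boundary equilibria.

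In this paper we remove the persistency conjecture and the diffusion law together. After reviewing complex-balanced networks, we keep from (\ref{eq:model}) only the balance of the total amounts and a strict passivity inequality. We then show that the mean concentrations obey mass action kinetics up to errors paid for by dissipated energy, and that a finite amount of energy cannot drive them to zero. This gives our main result, Theorem~\ref{thm:main}. On every finite connected set of compartments, if all species are present initially, the means converge to the positive equilibrium. When the transport has no energy reserve, all compartments converge exponentially.

The same proof covers continuous domains of dimension $n\le2$ and gives mesh-independent constants on their well-centered triangulations, provided that the concentrations are uniformly bounded or the order of the network is at most $1+2/n$. In the last part of the paper we show by examples that these restrictions are sharp for trajectories subject only to the two balances, and that the lower bound on the dissipation cannot be dropped. Our statements concern trajectories defined for all $t\ge0$; we do not study existence for particular transport laws.

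\newsec{Notation}
We write $\mR^m_+$ and $\bar\mR^m_+$ for the positive and the nonnegative orthant. Quotients, square roots and the logarithm $\Ln$ of vectors are taken entry by entry. We put $x^y=\prod_ix_i^{y_i}$ and $|y|_1=\sum_i|y_i|$, and $x\cdot y$ is the scalar product. For a complex $y$, the expression $i\in y$ means $y_i\ge1$. The letter $C$ denotes positive constants that may change from line to line.

\section{Complex-Balanced Reaction Networks}

\newsec{Stoichiometry}
Consider $m$ species and $r\ge1$ reactions $y_\nu\to y'_\nu$ between complexes in $\mZ^m_{\ge0}$, with rate constants $k_\nu>0$. A reversible reaction is counted as two. The mass action vector field is
\[
f(x)=\sum_{\nu=1}^rk_\nu x^{y_\nu}(y'_\nu-y_\nu).
\]
The \emph{stoichiometric matrix} $S$ has columns $y'_\nu-y_\nu$. The \emph{order} $p$ of the network is the largest value of $|y|_1$ over its complexes. The network is \emph{weakly reversible} if every reaction lies on a directed cycle of the complex graph.

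\newsec{Equilibria}
The network is \emph{complex-balanced} if there is $x^*\in\mR^m_+$ such that the fluxes $\kappa_\nu=k_\nu(x^*)^{y_\nu}$ entering any complex have the same sum as those leaving it. The balanced networks of \cite{SSS} are a special case. We use the following classical facts.

\begin{prp}[\cite{HJ,Horn}]\label{prp:HJ}
A complex-balanced network is weakly reversible, and its set of positive equilibria is
$\mathcal E=\{x\in\mR^m_+\mid S^\trs\Ln(x)=S^\trs\Ln(x^*)\}$.
For each $z\in\mR^m_+$, the set $\mathcal E\cap(z+\im S)$ consists of exactly one point.
\end{prp}

\newsec{Free Energy}
The Gibbs free energy and the chemical potential are
\[
G(x)=\sum_{i=1}^m\Big(x_i\ln\frac{x_i}{x_i^*}-x_i+x_i^*\Big),\qquad \mu=\Ln\Big(\frac x{x^*}\Big).
\]
The function $G$ is convex and nonnegative on $\bar\mR^m_+$, with compact sublevel sets. Put $a_\nu=(x/x^*)^{y_\nu}$ and $b_\nu=(x/x^*)^{y'_\nu}$. Complex balance gives $\sum_\nu\kappa_\nu(b_\nu-a_\nu)=0$. From the elementary inequality
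\begin{equation}\label{eq:elem}
a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2
\end{equation}
we obtain, for $x\in\mR^m_+$,
\begin{equation}\label{eq:P}
-\mu\cdot f(x)=\sum_\nu\kappa_\nu\Big(a_\nu\ln\frac{a_\nu}{b_\nu}-a_\nu+b_\nu\Big)\ \ge\ P(x):=\sum_\nu\kappa_\nu\big(\sqrt{a_\nu}-\sqrt{b_\nu}\big)^2 .
\end{equation}
The function $P$ is defined and continuous on all of $\bar\mR^m_+$.

\section{Reaction-Transport Dynamics}

\newsec{The Spatial Domain}
A \emph{compartmental domain} is the vertex set $\Omega=\{1,\dots,N\}$ of a connected graph, with volumes $\pi_j>0$ summing to one and edge weights $w_{jk}>0$. For a function $g$ on $\Omega$ we put
\[
\bar g=\sum_j\pi_jg^j,\qquad \cQ(g)=\sum_{j\sim k}w_{jk}(g^j-g^k)^2,
\]
where the second sum runs over the edges. A well-centered triangulation of total volume $V$ defines such a domain through its circumcentric dual, as in \cite{SSS}: one takes $\pi_j=|\star\sigma^0_j|/V$ and $w_{jk}=|\star\sigma^1_{jk}|/(V|\sigma^1_{jk}|)$.

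A \emph{distributed domain} is a bounded connected open set $\Omega\subset\mR^n$ with Lipschitz boundary. Here $\bar g$ is the average over $\Omega$, and $\cQ(g)=\overline{|\grad g|^2}$, with $\cQ(g)=\infty$ if $g\notin H^1(\Omega)$.

In both cases $\|\cdot\|_s$ is the $L^s$ norm for the normalized volume. The geometry will enter through two inequalities for functions with $\bar g=0$:
\begin{align}
\|g\|_{2q}^2&\le\Lambda\,q\,\|g\|_2^{2/q}\,\cQ(g)^{1-1/q}\qquad\text{for all }1\le q<\infty,\label{eq:GN}\\
\|g\|_\infty^4&\le\Lambda\,\|g\|_2^2\,\cQ(g).\label{eq:Ag}
\end{align}
We take $\Lambda\ge1$. Then (\ref{eq:Ag}) implies (\ref{eq:GN}), because it gives $\|g\|_\infty^2\le\Lambda\cQ(g)$, while $\|g\|_{2q}^2\le\|g\|_2^{2/q}\|g\|_\infty^{2-2/q}$.

\begin{lem}\label{lem:geom}
Inequality (\ref{eq:Ag}) holds on every compartmental domain and on every bounded interval. Inequality (\ref{eq:GN}) holds on every distributed domain with $n=2$. One constant $\Lambda$ serves in (\ref{eq:Ag}) for all triangulations of a given interval, and one serves in (\ref{eq:GN}) for all well-centered triangulations of a given Lipschitz polygon in the plane.
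\end{lem}

\begin{proof}
On a connected graph, $\cQ^{1/2}$ is a norm on the finite-dimensional space $\{\bar g=0\}$. On an interval, integrate $(g^2)'$ from a zero of $g$. In the plane we have \cite{Ozawa}
\[
\|g\|_{L^s(\mR^2)}\le C\sqrt s\,\|g\|_{L^2(\mR^2)}^{2/s}\,\|\grad g\|_{L^2(\mR^2)}^{1-2/s},\qquad 2\le s<\infty,
\]
with an absolute constant. An extension operator bounded in both $L^2$ and $H^1$ \cite{Stein}, together with Poincar\'e's inequality, gives (\ref{eq:GN}).

For a triangulation, let $\hat g$ be the piecewise affine interpolant of $g$. Then $\cQ(g)=\cQ(\hat g)$; in the plane this is the cotangent formula. The dual cell of a vertex contains at least a quarter of each adjacent top-dimensional simplex, since it contains the corner cut off by the edge midpoints. On each simplex, the normalized $L^s$ norms of $g$ and of $\hat g$ are therefore comparable with the largest vertex value of $|g|$. Hence $\|g\|_s$ and $\|\hat g\|_s$ are comparable for all $1\le s\le\infty$, with absolute constants. If $\bar g=0$ and $c$ is the mean of $\hat g$, then
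\[
\|g\|_s\le2\|g-c\|_s\le C\|\hat g-c\|_s,\qquad \|\hat g-c\|_2\le\|\hat g\|_2\le C\|g\|_2 .
\]
It remains to apply the continuous inequality to $\hat g-c$.
\end{proof}

\newsec{Passivity}
A \emph{trajectory} is a measurable map $x:[0,\infty)\times\Omega\to\bar\mR^m_+$ whose mean $\bar x(t)$ is finite and locally absolutely continuous, and which satisfies the mass balance
\begin{equation}\label{eq:mass}
\frac{d\bar x}{dt}=\sum_\nu k_\nu\,\overline{x^{y_\nu}}\,(y'_\nu-y_\nu)
\end{equation}
for almost every $t$, the averages being finite. For (\ref{eq:model}) this says that $\bar u=0$: the transport conserves each species. The total free energy and the Fisher information are
\[
\cG(t)=\overline{G(x(t))},\qquad D(t)=\sum_{i=1}^m\cQ\big(\sqrt{x_i(t)}\big).
\]

\begin{dfn}
A trajectory with $\cG(0)<\infty$ is \emph{strictly passive} if there are $\alpha>0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:energy}
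\cG(t)+\alpha\int_s^t\big(D+\overline{P(x)}\big)\,d\tau\le\cG(s)+\beta
\end{equation}
for $s=0$ and all $t\ge0$. It is \emph{resistive} if (\ref{eq:energy}) holds with $\beta=0$ for $s=0$ and for almost every $s>0$, in each case for all $t\ge s$.
\end{dfn}

Along a positive classical solution of (\ref{eq:model}), inequality (\ref{eq:P}) gives $\dot\cG\le-\overline{P(x)}+\overline{\mu\cdot u}$. Such a solution is thus resistive as soon as
\begin{equation}\label{eq:port}
\bar u=0\quad\text{and}\quad-\overline{\mu\cdot u}\ge\alpha D\quad\text{for some }\alpha\in(0,1].
\end{equation}
More generally, an input with $\bar u=0$ may be produced by a dynamical system, such as a controller, that has a storage function $H\ge0$ with $\dot H\le-\overline{\mu\cdot u}-\alpha D$. The solution is then strictly passive with $\beta=H(0)$.

\newsec{Compartmental Models}
Let $X=(x^1,\dots,x^N)$ and $\pi_ju^j=-\sum_{k:k\sim j}w_{jk}J^{jk}$, with fluxes $J^{kj}=-J^{jk}\in\mR^m$. Then $\bar u=0$ and
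\[
-\overline{\mu\cdot u}=\sum_{j\sim k}w_{jk}\,J^{jk}\cdot(\mu^j-\mu^k).
\]
The model of \cite{SSS} has $J^{jk}_i=R^{jk}_i(X)(x^j_i-x^k_i)/x_i^*$ with $R_i^{jk}\ge\alpha_0>0$. It satisfies (\ref{eq:port}), because $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$.

For the same reason (\ref{eq:port}) holds when the vector of all fluxes is $\cR(t,X)$ applied to the vector of all differences $\mu^j-\mu^k$, provided that
\begin{equation}\label{eq:Onsager}
\sum_{j\sim k}w_{jk}\,\eta^{jk}\cdot(\cR\eta)^{jk}\ge\alpha_0\sum_{j\sim k}\sum_iw_{jk}\,\ell(x_i^j,x_i^k)\,(\eta_i^{jk})^2\quad\text{for all }\eta .
\end{equation}
Here $\ell(a,b)=(a-b)/\ln(a/b)$ is the logarithmic mean. The mobility $\cR$ may couple all species on all edges. It need not be symmetric or bounded, and no sign is imposed on its off-diagonal entries.

Well-centeredness can be dispensed with as well. On any connected triangulation, in any dimension, take $w_{jk}=1$ and define $u$ by
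\[
\overline{\phi\cdot u}=-\sum_\sigma|\sigma|\sum_ix_i^\sigma\,\grad\hat\phi_i\cdot A_i^\sigma\,\grad\hat\mu_i\qquad\text{for all }\phi .
\]
The sum runs over the $n$-simplices, $x_i^\sigma$ is the average of the vertex values, and the $A_i^\sigma$ are fixed positive definite tensors. On an edge of $\sigma$ we have $\ell(x_i^j,x_i^k)\le(n+1)x_i^\sigma$ and $|\mu_i^j-\mu_i^k|\le C|\grad\hat\mu_i|$. Hence (\ref{eq:port}) holds again.

\section{Persistence under Perturbed Kinetics}

\newsec{A Piecewise Affine Entropy}
We need a concave function that resembles $-\sum_iz_i\ln z_i$ and whose slope separates two complexes only when their monomials differ by a large factor. The idea of using a minimum of affine functions, with a discontinuous tolerance on the slopes, is taken from \cite{OpenAI}, where the guarantee holds on a compact box. Our perturbations carry the state across the level sets, so we need a single function on the whole orthant, with known size near the origin. We obtain it by making the tolerance periodic.

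\begin{lem}\label{lem:F}
Let $\mathcal V\subset\mZ^d$ be finite and $L>0$. There are a constant $C_0$ and a family of affine functions $z\mapsto\zeta\cdot z+c$, with $c>0$, such that
\[
F(z)=\min_{(\zeta,c)}\,(\zeta\cdot z+c),\qquad z\in\mR^d_+,
\]
is locally a minimum over finitely many members, and every minimizer at $z$ satisfies
\begin{gather}
|\zeta_i+\ln z_i|\le C_0\ \text{ for all }i,\qquad c\le C_0|z|_1,\label{eq:slope}\\
v\in\mathcal V,\quad\zeta\cdot v>0\quad\Longrightarrow\quad z^v\le e^{-L}.\label{eq:sign}
\end{gather}
\end{lem}

\begin{proof}
We may assume that $\mathcal V$ is nonempty, does not contain $0$, and is invariant under permutations of the coordinates. For $a\in\mR^d$ let
\[
\delta(a)=\min_{v\in\mathcal V}\frac{\mathrm{dist}\big(a\cdot v,\ \mZ\setminus\{a\cdot v\}\big)}{4|v|_1}\in(0,\tfrac14].
\]
This function is $\mZ^d$-periodic, and for $v\in\mathcal V$
\begin{equation}\label{eq:gauge}
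a\cdot v>0\quad\Longrightarrow\quad a\cdot v\ge4|v|_1\,\delta(a).
\end{equation}

By a \emph{partition} we mean a locally finite, $1$-periodic division of $\mR$ into closed intervals, each carrying one of its points as a \emph{tag}, with distinct intervals carrying distinct tags. It is \emph{fine} for a positive $1$-periodic function $\eta$ if each interval lies within $\eta(t)$ of its tag $t$. For any such $\eta$ and any $t_0$ there is a fine partition in which $t_0$ is a tag interior to its interval. Indeed, start with a short interval $[t_0-\epsilon,t_0+\epsilon]$. Cousin's lemma, which needs no regularity of $\eta$, gives a finite fine tagged division of $[t_0+\epsilon,t_0+1-\epsilon]$. Merge neighbors that share a tag, and repeat periodically.

Put $\delta_d=\delta$ and proceed downward in $j=d-1,\dots,0$. For $b\in\mR^j$ choose a partition $\Pi(b)$ that is fine for $\delta_{j+1}(b,\cdot)$ and depends only on $b$ modulo $\mZ^j$. If $j\ge1$, require that $b_j$ be a tag interior to its interval. Then let $\delta_j(b)$ be the least of the following numbers: the distances from $b_j$ to the two endpoints of that interval, and the values $\delta_{j+1}(b,t)$ at the tags $t$ of $\Pi(b)$. There are finitely many tags modulo $1$, so $\delta_j$ is positive and $\mZ^j$-periodic.

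Call $a\in\mR^d$ a \emph{chain} if $a_1\le\dots\le a_d$ and each $a_j$ is a tag of $\Pi(a_1,\dots,a_{j-1})$. Let $[\theta_j^-,\theta_j^+]$ be the interval of this tag. It lies within $\delta_j(a_1,\dots,a_j)\le\delta(a)$ of $a_j$. For $j<d$ it is therefore contained in the interval of $\Pi(a_1,\dots,a_j)$ tagged by $a_j$. Consequently
\begin{equation}\label{eq:nested}
\theta_{j+1}^+\ge\theta_j^+,\qquad\text{and}\qquad\theta_{j+1}^-\le\theta_j^-\ \text{ if }a_{j+1}=a_j .
\end{equation}
There are finitely many chains modulo $\mZ^d$. Hence $\delta(a)\ge\delta_*>0$ on chains, and consecutive tags in all the partitions involved are at least some $\gamma\in(0,1]$ apart.

For $T\ge1$ define
\begin{equation}\label{eq:defF}
F(z)=T\min_{a,\sigma}\ \sum_{j=1}^d\Big(a_jz_{\sigma(j)}+e^{-T\theta_j^+(a)}\Big),
\end{equation}
the minimum being over chains $a$ and permutations $\sigma$. Since $\theta_j^+\le a_j+1$, the sum tends to $+\infty$ as $|a|\to\infty$, locally uniformly in $z\in\mR^d_+$. So locally only finitely many members matter.

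Fix $z$ and a minimizer. If $a_j<a_l$, then $z_{\sigma(j)}\ge z_{\sigma(l)}$, as otherwise a transposition would lower the sum. After reordering within groups of equal $a_j$ and renumbering the coordinates, we may assume that $\sigma$ is the identity and $z_j=e^{-T\tau_j}$ with $\tau_1\le\dots\le\tau_d$. We compare $a$ with two other chains.

First add $1$ to $a_j,\dots,a_d$. By periodicity this gives a chain, whose last $d-j+1$ intervals are shifted by $1$. Minimality and $1-e^{-T}\ge\frac12$ yield
\begin{equation}\label{eq:first}
\sum_{l\ge j}e^{-T\theta_l^+}\le2\sum_{l\ge j}z_l\le2d\,z_j,\qquad\text{so}\qquad\tau_j\le\theta_j^++\frac{\ln(2d)}T .
\end{equation}

Next suppose that $j=1$ or $a_j>a_{j-1}$. Let $t$ be the tag preceding $a_j$ in $\Pi(a_1,\dots,a_{j-1})$. If $j>1$, then $a_{j-1}$ is a tag of this partition, so $t\ge a_{j-1}$. Thus $(a_1,\dots,a_{j-1},t,\dots,t)$ is a chain. Its $j$-th interval ends at $\theta_j^-(a)$, and by (\ref{eq:nested}) the later ones end no earlier. Minimality gives $\gamma z_j\le d\,e^{-T\theta_j^-}$, that is,
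\begin{equation}\label{eq:second}
\tau_j\ge\theta_j^--\frac{\ln(d/\gamma)}T .
\end{equation}
If instead $a_j=a_{j-1}$, then $\tau_j\ge\tau_{j-1}$ and $\theta_j^-\le\theta_{j-1}^-$. Hence (\ref{eq:second}) holds for all $j$ by induction.

Choose $T\ge1$ with $T\delta_*\ge\max\{\ln(2d/\gamma),L\}$. Then $|\tau_j-a_j|\le2\delta(a)\le\frac12$ for all $j$. The slope is $\zeta=Ta$. Using also (\ref{eq:first}) with $j=1$, we obtain (\ref{eq:slope}) with $C_0=2T$. If $\zeta\cdot v>0$, then (\ref{eq:gauge}) gives $\tau\cdot v\ge2|v|_1\delta(a)\ge\delta_*$, and $z^v=e^{-T\tau\cdot v}\le e^{-L}$.
\end{proof}

\newsec{Perturbed Mass Action Kinetics}
For $M>0$ put
\[
\omega(s)=s\Big(2+\ln\frac Ms\Big),\qquad\omega(0)=0 .
\]
This function is increasing on $[0,M]$. The errors admitted in the next proposition are additive. They can switch a reaction off completely, or make it faster than mass action by an unbounded factor. The proof uses the reduction to a set of scarce species from \cite{Anderson,GMS} and the comparison of fluxes across cuts from \cite{OpenAI}. What we add is the control of these errors.

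\begin{prp}\label{prp:persist}
Let the network be weakly reversible, and let $\Gamma\ge1$. Let $z:[0,\infty)\to[0,M]^m$ be locally absolutely continuous with $z(0)\in\mR^m_+$. Suppose that, almost everywhere, $\dot z=\sum_\nu v_\nu(y'_\nu-y_\nu)$ with $v_\nu\ge0$ and
\begin{equation}\label{eq:flux}
\Gamma^{-1}z^{y_\nu}-E_\nu\le v_\nu\le\Gamma z^{y_\nu}+E_\nu,\qquad E_\nu=h(t)\min_{i\in y_\nu}\omega(z_i).
\end{equation}
Here $E_\nu=0$ if $y_\nu=0$, and $h\ge0$ satisfies $\int_0^\infty h\,dt\le A$. Then $z_i(t)\ge\varepsilon$ for all $i$ and $t$, where $\varepsilon>0$ depends only on the complex graph, $M$, $\Gamma$, $A$ and $\min_iz_i(0)$.
\end{prp}

\begin{proof}
It suffices to prove the bound on the maximal interval $[0,t^*)$ on which $z$ is positive, since the bound then forces $t^*=\infty$. We show by downward induction on $d=m,\dots,1$ that there is $\varepsilon_d>0$ with
\[
U(t):=\sum_{i\in W}z_i(t)\ge\varepsilon_d\qquad\text{for every set $W$ of $d$ species.}
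\]
All constants below depend only on the data listed in the statement.

Fix $W$. Let $\eta=\varepsilon_{d+1}/2$, or $\eta=1$ if $d=m$. Whenever $U\le\eta$, the induction hypothesis gives $z_i\in[\eta,M]$ for $i\notin W$. So there is $C_1\ge1$ such that $C_1^{-1}\le\prod_{i\notin W}z_i^{y_i}\le C_1$ for every complex $y$ at these times. Apply Lemma~\ref{lem:F} in the coordinates $W$, with $\mathcal V$ the set of restrictions to $W$ of all differences of complexes, and with $e^L=2r\Gamma^2C_1^2$. Write $F(t)$ for the value of $F$ at $(z_i(t))_{i\in W}$.

For $U\le e^{-2}$, (\ref{eq:slope}) gives $U(\ln\frac1U-C_0)\le F\le U(d\ln\frac1U+2C_0)$. We may thus fix a positive $U_0\le\min\{\eta,e^{-2},e^{-C_0},\min_iz_i(0)\}$ such that
\begin{equation}\label{eq:size}
U\le\tfrac12U\ln\tfrac1U\le F\le\sqrt U\qquad\text{whenever }U\le U_0 .
\end{equation}

The function $F(t)$ is locally absolutely continuous. Consider a time with $U\le U_0$ at which $F$ and $z$ are differentiable and the hypotheses on $\dot z$ hold. Let $(\zeta,c)$ be a minimizer, with $\zeta$ extended by zero outside $W$. The nonnegative function $\zeta\cdot z(\cdot)+c-F(\cdot)$ vanishes at this time, so $\dot F=\zeta\cdot\dot z$. By (\ref{eq:slope}) and (\ref{eq:sign}), for $i\in W$ and complexes $y,\tilde y$,
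\begin{gather}
0\le\zeta_i\le2\ln\frac1{z_i},\qquad C^{-1}e^{-\zeta\cdot y}\le z^y\le Ce^{-\zeta\cdot y},\label{eq:mono}\\
\zeta\cdot y>\zeta\cdot\tilde y\quad\Longrightarrow\quad z^y\le\frac{z^{\tilde y}}{2r\Gamma^2}.\label{eq:dom}
\end{gather}

Say that reaction $\nu$ \emph{ascends} through the level $s\ge0$ if $\zeta\cdot y_\nu\le s<\zeta\cdot y'_\nu$, and \emph{descends} if $\zeta\cdot y'_\nu\le s<\zeta\cdot y_\nu$. Then
\begin{equation}\label{eq:levels}
\dot F=\int_0^\infty\Big(\sum_{\nu\text{ ascends}}v_\nu-\sum_{\nu\text{ descends}}v_\nu\Big)ds .
\end{equation}
Call a reaction $\tilde\nu$ \emph{blocked} if $v_{\tilde\nu}<z^{y_{\tilde\nu}}/(2\Gamma)$. By (\ref{eq:flux}), a blocked reaction satisfies $z^{y_{\tilde\nu}}\le2\Gamma E_{\tilde\nu}$.

If some reaction descends through $s$, then by weak reversibility some reaction $\tilde\nu$ ascends through $s$. Every descending $\nu$ has $\zeta\cdot y_{\tilde\nu}\le s<\zeta\cdot y_\nu$. If $\tilde\nu$ is not blocked, (\ref{eq:dom}) shows that $v_{\tilde\nu}$ is at least the sum of $\Gamma z^{y_\nu}$ over the descending $\nu$, so only their errors $E_\nu$ are left uncompensated. If $\tilde\nu$ is blocked, we simply use the upper bound in (\ref{eq:flux}) for the descending reactions. Integrating over $s$, we get
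\begin{equation}\label{eq:loss}
-\dot F\le\sum_\nu E_\nu\,\zeta\cdot y_\nu+\Gamma\sum_\nu\ \sum_{\tilde\nu\text{ blocked}}z^{y_\nu}\big(\zeta\cdot y_\nu-\zeta\cdot y_{\tilde\nu}\big)_+ .
\end{equation}

Only those $\nu$ contribute for which $y_\nu$ contains a species of $W$. Among these species let $i$ have the least concentration. Then $\zeta\cdot y_\nu\le C\ln(1/z_i)$. Since $s\ln^2(1/s)$ increases on $(0,e^{-2}]$,
\[
E_\nu\,\zeta\cdot y_\nu\le Ch\,z_i\ln^2\frac1{z_i}\le Ch\,U\ln^2\frac1U .
\]
Now consider a term of the double sum with $\Delta=\zeta\cdot(y_\nu-y_{\tilde\nu})>0$. If $y_{\tilde\nu}$ contains a species of $W$, then (\ref{eq:mono}) gives
\[
z^{y_\nu}\Delta\le C\Delta e^{-\Delta}z^{y_{\tilde\nu}}\le CE_{\tilde\nu}\le Ch\,U\ln\frac1U .
\]
If it does not, then $C_1^{-1}\le z^{y_{\tilde\nu}}\le2\Gamma h\,\omega(M)$. Thus $h$ is bounded below by a positive constant at this time, and
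\[
z^{y_\nu}\Delta\le Cz_i\ln\frac1{z_i}\le Ch\,U\ln\frac1U .
\]
Inserting these bounds in (\ref{eq:loss}) and using (\ref{eq:size}), we find $-\dot F\le ChF\ln(1/F)$. Equivalently,
\[
\frac d{dt}\ln\ln\frac1F\le Ch\qquad\text{almost everywhere on }\{U\le U_0\}.
\]

Suppose that $U(t)<U_0$, and let $t_0<t$ be the last earlier time with $U(t_0)=U_0$. Integrating over $[t_0,t]$ and using (\ref{eq:size}) at both ends gives
\[
\ln\frac1{U(t)}\le2\ln\frac1{F(t)}\le2e^{CA}\ln\frac1{F(t_0)}\le2e^{CA}\ln\frac1{U_0}.
\]
There are finitely many sets $W$, so this provides $\varepsilon_d$. Finally take $\varepsilon=\varepsilon_1$.
\end{proof}

\section{Stability of Reaction-Transport Networks}

\newsec{Spatial Averaging}
The next lemma puts the mass balance (\ref{eq:mass}) in the form (\ref{eq:flux}). The essential point is that the error is linear in $D$ and vanishes with the mean of each single reactant.

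\begin{lem}\label{lem:avg}
Let $x:\Omega\to\bar\mR^m_+$ have mean $z\in[0,M]^m$ and $D=\sum_i\cQ(\sqrt{x_i})<\infty$. Assume (\ref{eq:GN}) and one of the following:
\textup{(i)} $x_i\le M$ on $\Omega$ for all $i$;
\textup{(ii)} $p\le2$;
\textup{(iii)} $p\le3$ and (\ref{eq:Ag}) holds.
Then
\begin{align}
\overline{(x_i-z_i)^2}&\le Cz_iD&&\text{for every species }i,\label{eq:var}\\
\tfrac12z^y-CD\,\omega(z_i)\le\overline{x^y}&\le2z^y+CD\,\omega(z_i)&&\text{for every complex $y$ and }i\in y,\label{eq:avg}
\end{align}
where $C$ depends only on $m$, $p$, $M$ and $\Lambda$.
\end{lem}

\begin{proof}
Write $\sqrt{x_l}=s_l+g_l$ with $s_l$ constant and $\bar g_l=0$, and let $\sigma_l=\overline{g_l^2}=z_l-s_l^2$. Inequality (\ref{eq:GN}) with $q=2$ gives $\sigma_l^2\le\overline{g_l^4}\le4\Lambda^2\sigma_lD$. Hence $\sigma_l\le\min\{z_l,4\Lambda^2D\}$, and
\[
\overline{(x_i-z_i)^2}\le\overline{(x_i-s_i^2)^2}=\overline{(2s_ig_i+g_i^2)^2}\le8z_i\sigma_i+2\,\overline{g_i^4}\le40\Lambda^2z_iD .
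\]

For (\ref{eq:avg}) we may assume $z_i>0$. Let $q=2+\ln(M/z_i)$, and let $q'\le2$ be its conjugate exponent. By H\"older's inequality and (\ref{eq:GN}), for every $l$,
\[
\overline{g_i^2g_l^2}\le\|g_i\|_{2q'}^2\|g_l\|_{2q}^2\le2\Lambda^2q\,z_i^{1-1/q}M^{1/q}D\le2e\Lambda^2D\,\omega(z_i).
\]
Since $x_i\le2z_i+2g_i^2$, the vector $g=(g_1,\dots,g_m)$ satisfies
\begin{equation}\label{eq:bilinear}
\overline{x_i|g|^2}\le CD\,\omega(z_i).
\end{equation}

Write $x^y=x_i\,x^{\hat y}$ and $k=|\hat y|_1\le p-1$. If $k=0$ there is nothing to prove. Otherwise, expanding the product gives
\[
\big|(s+g)^{\hat y}-s^{\hat y}\big|^2\le R:=C\big(|g|^2+|g|^{2k}\big),
\]
and therefore
\begin{equation}\label{eq:pointwise}
\tfrac12s^{2\hat y}-R\le x^{\hat y}\le2s^{2\hat y}+2R .
\end{equation}
In all three cases (\ref{eq:bilinear}) yields $\overline{x_iR}\le CD\,\omega(z_i)$. Indeed, in case (i) $g$ is bounded, in case (ii) $k=1$, and in case (iii) $k\le2$ and $|g|^4\le CD$ on $\Omega$. Moreover, $0\le z^{\hat y}-s^{2\hat y}\le C\sum_l\sigma_l\le CD$. Multiplying (\ref{eq:pointwise}) by $x_i$ and averaging proves (\ref{eq:avg}).
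\end{proof}

\newsec{Convergence to Equilibrium}
Given a trajectory with $\bar x(0)\in\mR^m_+$, let $x^\infty$ be the point of $\mathcal E$ in $\bar x(0)+\im S$. Let $G_\infty$ be the function $G$ with $x^*$ replaced by $x^\infty$, and put $\cH(t)=\overline{G_\infty(x(t))}$.

\begin{thm}\label{thm:main}
Consider a complex-balanced mass action network of order $p$ and a strictly passive trajectory with $\bar x(0)\in\mR^m_+$. Assume one of the following:
\begin{enumerate}
\item[\textup{(a)}] $\Omega$ is a compartmental domain;
\item[\textup{(b)}] $\Omega$ is a distributed domain, $n\le2$, and $x$ is bounded on $[0,\infty)\times\Omega$;
\item[\textup{(c)}] $\Omega$ is a distributed domain, $n\le2$, and $p\le1+2/n$.
\end{enumerate}
Then there is $\varepsilon>0$ such that
\begin{equation}\label{eq:concl1}
\bar x_i(t)\ge\varepsilon\ \text{ for all $i$ and $t$},\qquad\lim_{t\to\infty}\bar x(t)=x^\infty,\qquad\int_0^\infty\cH\,dt<\infty .
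\end{equation}
If the trajectory is resistive, there are also $\lambda,C>0$ such that
\begin{equation}\label{eq:concl2}
\cH(t)\le e^{-\lambda t}\cH(0),\qquad\|x(t)-x^\infty\|_1\le Ce^{-\lambda t/2}\qquad\text{for all }t\ge0 .
\end{equation}
In case \textup{(a)} this means that all the states $x^1,\dots,x^N$ converge exponentially to $x^\infty$.

The constants depend only on the network, $x^*$, $\Omega$, $\alpha$, $\beta$, $\bar x(0)$, an upper bound for $\cG(0)$ and, in case \textup{(b)}, the bound on $x$. For well-centered triangulations of a fixed interval or Lipschitz polygon they can be taken independent of the triangulation, provided that $p\le1+2/n$ or that the trajectories obey a common bound.
\end{thm}

\begin{proof}
Put $z=\bar x$. By Jensen's inequality and (\ref{eq:energy}),
\[
G(z(t))\le\cG(0)+\beta,\qquad\int_0^\infty D\,dt\le\frac{\cG(0)+\beta}\alpha .
\]
So $z$ stays in a cube $[0,M]^m$. In case (a) we have $x_i^j\le z_i/\pi_j$. After enlarging $M$, alternative (i) of Lemma~\ref{lem:avg} thus holds in cases (a) and (b), while (ii) or (iii) holds in case (c). Lemma~\ref{lem:geom} supplies the constant $\Lambda$. For the assertion on triangulations, use (ii), (iii) or the common bound in place of $x_i^j\le z_i/\pi_j$. From here on the domain enters only through $M$ and $\Lambda$.

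By (\ref{eq:avg}), the fluxes $v_\nu=k_\nu\overline{x^{y_\nu}}$ satisfy (\ref{eq:flux}) with $h=CD$ and with $\Gamma$ determined by the rate constants. The network is weakly reversible, so Proposition~\ref{prp:persist} gives $z(t)\in[\varepsilon,M]^m$ for all $t$.

Once the means are bounded below, the entropy method of \cite{DFT,FT} applies. We give the argument in full. It consists in proving
\begin{equation}\label{eq:EED}
\cH\le C\big(D+\overline{P(x)}\big).
\end{equation}
From $\ln s\le s-1$ and (\ref{eq:var}),
\begin{equation}\label{eq:split}
\cH=G_\infty(z)+\sum_i\overline{x_i\ln\frac{x_i}{z_i}}\le G_\infty(z)+\sum_i\frac{\overline{(x_i-z_i)^2}}{z_i}\le G_\infty(z)+CD .
\end{equation}
Let $\eta=\Ln(z/x^\infty)$. By (\ref{eq:mass}) we have $z-x^\infty\in\im S$, and so
\[
|z-x^\infty|^2\le C\,\eta\cdot(z-x^\infty)\le C\,|S^\trs\eta|\,|z-x^\infty| .
\]
Convexity now gives $G_\infty(z)\le\eta\cdot(z-x^\infty)\le C|S^\trs\eta|^2$. Since $x^\infty\in\mathcal E$, the entries of $S^\trs\eta$ are the numbers $\ln(b_\nu/a_\nu)$ evaluated at $z$. On $[\varepsilon,M]^m$ the $a_\nu$ and $b_\nu$ lie between positive constants. Hence
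\begin{equation}\label{eq:finite}
G_\infty(z)\le CP(z).
\end{equation}
Furthermore,
\[
P(z)\le2P(x')+C|x'-z|^2\qquad\text{for all }x'\in\bar\mR^m_+ .
\]
For $|x'-z|\le\varepsilon/2$ this holds because $\sqrt P$ is Lipschitz on compact subsets of $\mR^m_+$. For the other $x'$ it holds because $P(z)$ is bounded. Averaging and using (\ref{eq:var}), we get $P(z)\le2\overline{P(x)}+CD$. Together with (\ref{eq:split}) and (\ref{eq:finite}), this proves (\ref{eq:EED}).

The difference $G-G_\infty$ is affine, and its gradient $\Ln(x^\infty/x^*)$ is orthogonal to $\im S$. So $\cG-\cH$ is constant in time. By (\ref{eq:EED}) there is $\lambda>0$ such that
\begin{equation}\label{eq:gron}
\cH(t)+\lambda\int_s^t\cH\,d\tau\le\cH(s)+\beta
\end{equation}
whenever (\ref{eq:energy}) holds. Taking $s=0$ shows that $\cH$ is integrable on $[0,\infty)$. By (\ref{eq:elem}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CKP}
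|z-x^\infty|^2\le\|x-x^\infty\|_1^2\le C\,\big\|\sqrt x-\sqrt{x^\infty}\big\|_2^2\le C\cH .
\end{equation}
Also $|\dot z|\le C(1+D)$ by (\ref{eq:avg}), so $z$ is uniformly continuous. A uniformly continuous, square integrable function on $[0,\infty)$ tends to zero. This proves (\ref{eq:concl1}).

In the resistive case fix $t$, and let $\varphi(s)$ denote the left side of (\ref{eq:gron}). Then $\varphi'=-\lambda\cH\le-\lambda\varphi$ almost everywhere on $[0,t]$. Therefore $\cH(t)=\varphi(t)\le e^{-\lambda t}\varphi(0)\le e^{-\lambda t}\cH(0)$, and (\ref{eq:CKP}) completes the proof of (\ref{eq:concl2}).
\end{proof}

The positive solutions of the closed compartmental model of \cite{SSS} are resistive. Case (a) thus contains both the persistency conjecture and the main theorem stated there for that model.

\begin{rmk}
On a compartmental domain, strict passivity is also necessary. A trajectory with $\bar x(0)\in\mR^m_+$ is strictly passive if and only if it is bounded and $\int_0^\infty\cH\,dt<\infty$. One direction was proved above. For the other, each $\sqrt{a_\nu}-\sqrt{b_\nu}$ is a polynomial in $\sqrt x$ that vanishes at $\sqrt{x^\infty}$. Hence $D+\overline{P(x)}\le C\|\sqrt x-\sqrt{x^\infty}\|_2^2\le C\cH$ on bounded sets, and (\ref{eq:energy}) holds for $s=0$ with $\beta$ large.
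\end{rmk}

\begin{rmk}
The proof uses the rate constants in (\ref{eq:mass}) only through upper and lower bounds. They may be replaced there by functions of time and place lying between two positive constants, as long as (\ref{eq:energy}) holds. On compartmental domains this includes detailed-balanced networks with reversible Michaelis--Menten kinetics, where both directions of a reaction carry a common continuous positive factor.
\end{rmk}

\section{Chemical Examples}

Both examples contain an inert species $X_1$. Its relaxation supplies the free energy with which the transport keeps the reacting species unmixed.

\newsec{Two Compartments}
Consider the network
\begin{equation}\label{eq:ex1}
3X_2\rightleftharpoons X_2+X_3\rightleftharpoons3X_3
\end{equation}
with unit rate constants. It is detailed-balanced at $x^*=(1,1,1)^\trs$, and
\[
f_1=0,\qquad f_2=-2x_2^3+x_3^3+x_2x_3,\qquad f_3=x_2^3-2x_3^3+x_2x_3 .
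\]
Couple two compartments of equal volume by
\begin{equation}\label{eq:two}
\dot x^1=f(x^1)-\cR(X)(\mu^1-\mu^2),\qquad\dot x^2=f(x^2)+\cR(X)(\mu^1-\mu^2).
\end{equation}
Under (\ref{eq:Onsager}), Theorem~\ref{thm:main} sends every global positive solution to $(\bar x_1,1,1)^\trs$, in spite of the boundary equilibrium $(\bar x_1,0,0)^\trs$. Positive definiteness of $\cR$ alone is not enough.

\begin{prp}
There is a smooth, symmetric, positive definite $\cR(X)$ on $\mR^6_+$ for which (\ref{eq:two}) has a global positive solution with $x^1,x^2\to(1,0,0)^\trs$.
\end{prp}

\begin{proof}
Let $s$ solve $(1+3s^2)\dot s=-s^3+2s^4-s^9$ with $s(0)>0$ small. Then $s$ stays positive and decreases to $0$. Put
\[
x^1=(1+s^{1/4},\,s,\,s^3)^\trs,\qquad x^2=(1-s^{1/4},\,s^3,\,s)^\trs .
\]
Substitution shows that $\dot x^1+\dot x^2=f(x^1)+f(x^2)$. Let $u=\dot x^1-f(x^1)$ and $\Delta=\mu^1-\mu^2$. As $s\to0$ we have $u_1\sim-\frac14s^{9/4}$ and $\Delta_1\sim2s^{1/4}$, while $u_2,u_3=O(s^3)$ and $\Delta_2=-\Delta_3=2\ln(1/s)$. Thus $u\cdot\Delta\sim-\frac12s^{5/2}$, which is negative for small $s$. The matrix
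\[
\cR=-\frac{uu^\trs}{u\cdot\Delta}+I-\frac{\Delta\Delta^\trs}{|\Delta|^2}
\]
is then symmetric and positive definite, and $\cR\Delta=-u$. Regard it as a function of the coordinate $x^1_2=s$, and continue it to larger values as a smooth symmetric positive definite matrix.
\end{proof}

\newsec{Concentration in a Distributed Domain}
For an integer $p\ge2$ consider the reaction $X_2\rightleftharpoons pX_2$, with both rate constants equal to $1/(p-1)$. Here $f_1=0$, $f_2=x_2-x_2^p$ and $x^*=(1,1)^\trs$.

\begin{prp}\label{prp:sharp}
Let $\Omega\subset\mR^n$ be a distributed domain and $p>1+2/n$. This network has a resistive trajectory with $\bar x(0)\in\mR^2_+$ and $\bar x_2(t)\to0$. If $n\ge3$, the trajectory can be taken bounded.
\end{prp}

\begin{proof}
Choose $\gamma\in[0,n)$ with $b:=n-2+\gamma(p-2)>0$. For $n\ge3$ take $\gamma=0$. For $n\le2$ any $\gamma$ close to $n$ will do, because $n(p-1)>2$. Fix $\epsilon>0$ with $3\epsilon<\min\{b,n-\gamma\}$.

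Assume $0\in\Omega$. Let $\phi$ be the square of a smooth compactly supported function, scaled so that $\int\phi^p=2\int\phi>0$. Let $\chi$ be smooth on the closure of $\Omega$ and not identically zero, with $\bar\chi=0$ and $|\chi|\le\frac12$. Put
\[
x_1=1+\rho^\epsilon\chi(\xi),\qquad x_2=\rho^{-\gamma}\phi(\xi/\rho),\qquad-\frac{\dot\rho}\rho=\vartheta:=\frac{2\rho^{-\gamma(p-1)}-1}{n-\gamma},
\]
with $\rho(0)>0$ small. Then $\bar x_2=c\rho^{n-\gamma}$ and $\overline{x_2^p}=2c\rho^{n-\gamma p}$ for a constant $c>0$, so (\ref{eq:mass}) holds. Since $\vartheta\ge\rho^{-\gamma(p-1)}/n\ge1/n$, the radius $\rho$ decreases to $0$. If it gets there in finite time, continue by $x=(1,0)^\trs$. Then $\bar x$ is still absolutely continuous and $\cG$ is continuous, and afterwards $D=P=0$.

Let $\cG_1$ and $\cG_2$ be the contributions of the two species to $\cG$. We have $\cG_2=1+\rho^{n-\gamma}(c'\ln\rho+c'')$ with constants $c',c''$. Moreover,
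\[
\overline{P(x)}\le C\rho^{n-\gamma p}\le C\vartheta\rho^{n-\gamma},\qquad\cQ(\sqrt{x_2})=C\rho^{n-2-\gamma}\le C\vartheta\rho^b .
\]
Hence $|\dot\cG_2|+\overline{P(x)}+\cQ(\sqrt{x_2})\le C\vartheta\rho^{3\epsilon}$. For the inert species, with some $c_1>0$,
\[
\dot\cG_1=-\epsilon\vartheta\,\overline{(x_1-1)\ln x_1}\le-c_1\vartheta\rho^{2\epsilon},\qquad\cQ(\sqrt{x_1})\le C\vartheta\rho^{2\epsilon}.
\]
For $\alpha\le1$ it follows that
\[
\dot\cG+\alpha\big(D+\overline{P(x)}\big)\le\vartheta\rho^{2\epsilon}\big(-c_1+C\alpha+C\rho^\epsilon\big).
\]
The right side is negative when $\alpha$ and $\rho(0)$ are small.
\end{proof}

On a distributed domain, and for $p\ge2$, the two balances therefore force convergence for all complex-balanced networks of order $p$ exactly when $p\le1+2/n$. For bounded trajectories they do so exactly when $n\le2$. Proposition~\ref{prp:sharp} concerns the balances alone, and makes no assertion about any particular diffusion law.

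\section{Concluding Observations}

For a complex-balanced network on finitely many connected compartments, conservation of each species by the transport and strict passivity exclude both extinction and persistent patterns. Without an energy reserve they also give exponential convergence. Nothing else about the transport matters. The conclusion is therefore unaffected by adding a lossless coupling that conserves the species, and the convergence of the means survives interconnection with any passive controller that conserves them.

Two questions remain. On continuous domains of dimension three or more, some information beyond the two balances is needed, and it would be useful to know how little suffices. On compartmental domains, the dissipation $D$ is homogeneous of degree one in the concentrations. We have not determined how much faster the dissipation may degenerate at low concentrations before extinction becomes possible.

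\end{document}
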